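# Limits of Neighborhood Growth for Density-Based Clustering by Data Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract** Fast density-based clustering searches for neighbors only inside the small sets of a partition. Schneider and Vlachos analyzed this approach for data in which the number of points within $t$ times the core distance grows at most roughly like $\exp(t^{1/3})$. We determine how far this assumption can be relaxed. Our main result is a lower bound for every partition, however it is computed. There are $N$-point sets of dimension $O(\log N)$ and growth $\exp(O(t^2))$ in which any partition into sets of size at most $N^{1-\delta}$ separates a constant fraction, depending on $\delta$, of the nearest-neighbor pairs. Under growth $\exp(o(t^2))$, there exist partitions into sets of constant size that separate an arbitrarily small fraction. The algorithm of Schneider and Vlachos reaches its limit earlier. For fixed parameters, a large enough set size, and growth $\exp(\varphi(t))$ with nondecreasing $\varphi(t)\ge\ln t$, it guarantees all core distances with $O(\log N)$ partitions if and only if $\int_1^\infty\varphi(t)t^{-2}\,dt<\infty$. The counterexample is planar.

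## 1 Introduction

Density-based clustering relies on the nearest neighbors of every point. In OPTICS [3], the distance to the $minPts$-th neighbor, called the core distance, serves as the density estimate. Finding these neighbors is expensive. The algorithm SOPTICS of Schneider and Vlachos [16] saves time by cutting the data into small sets with random projections and comparing points only within a set.

This works when a partition keeps many neighbors together. To prove that it does, [16] assumes that neighborhoods do not grow too quickly: enlarging the radius by a factor $t$ may increase the number of points by a factor of about $2^{t^{1/3}}$. It is natural to ask whether the exponent $1/3$ is a limit of the proof, of the algorithm, or of partitioning itself.

In this work we show that the algorithm's limit is the exponent $1$, and that the limit for a nearly lossless partition of any kind is the exponent $2$. We make the following **contributions**:

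- We construct point sets of dimension $O(\log N)$, with constant $minPts$ and growth $\exp(O(t^2))$, that have no good partition. Sets of size $N^{1-\delta}$ lose an $\Omega(\delta/\ln(2/\delta))$ fraction of the neighbor pairs (Theorem 10). Under growth $\exp(o(t^2))$, sets of constant size suffice for any fixed loss (Corollary 2).
- For growth $\exp(\eta t^2)$, we determine the worst-case fraction of neighbor pairs that one partition can retain. It is $\exp(-\Theta(\sqrt\eta+\eta))$, for all set sizes from a large constant to a small power of $N$ (Theorems 6 and 11).
- For SOPTICS with fixed parameters and a large enough set size, we give upper and lower bounds on the number of partitions that match up to a constant in the exponent (Theorems 4 and 5). The lower bound holds in the plane. So the growth assumption cannot be dropped in constant dimension, contrary to footnote 2 of [16].

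The first two results concern which partitions exist. They are not statements about running time.

## 2 Background and Related Work

Dasgupta and Sinha [7] bound the failure probability of a random projection tree by a sum of potentials $\Phi\ln(2e/\Phi)$ over its levels. Their tree splits at a random central fractile, and for that rule their bound already handles growth exponents below $1$. Theorem 3 uses their potential. In contrast to their bound, it stays informative when the sum exceeds one, and we match it with an example. Xu and Pham [17] give guarantees for a different random-projection version of DBSCAN, under other assumptions.

In fixed dimension, nearest-neighbor graphs have small separators [13], so good partitions exist without any growth assumption. In high dimension, Dong et al. [8] partition the nearest-neighbor graph directly. They prove that it has a sparse hyperplane cut when neighbors are much closer than typical pairs. We ask when the cutting can continue down to small sets.

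Our positive result for general partitions adapts standard tools. These are random ball partitions [6,2] and the correlated sampling of Kleinberg and Tardos [11]. The same quadratic boundary appears in geometric group theory, in the theorem of Guentner and Kaminker on Hilbert compression above $1/2$ [10].

The closest work to our lower bound also comes from geometry. Arzhantseva, Guentner and Špakula [4] used $\mathbb Z_2$-homology covers to obtain coarsely non-amenable spaces that embed coarsely in Hilbert space. Ostrovskii [15] used such covers to embed graphs of large girth in $\ell_1$ with constant distortion. Our point set is one of these covers with its known embedding, and we do not claim the construction. Moshkovitz and Shapira [14] use other high-girth subgraphs of the cube as obstacles to graph decomposition. The girth of our cover is only $O(\log\log N)$, so a girth argument excludes good partitions only up to sets of size polylogarithmic in $N$. What we add is an isoperimetric bound that holds up to size $N^{1-\delta}$.

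That bound rests on randomly signed graphs, studied by Bilu and Linial [5]. Agarwal et al. [1] show that a random signing of a $k$-regular Ramanujan graph on $n$ vertices has norm $O(\sqrt k)$, except with probability $e^{-\Omega(n/k^2)}$. In our argument this would cover sets of size $N^{\Omega(1/k^3)}$. We prove two estimates for larger deviations, whose exponents in $N$ do not deteriorate with $k$. One of them uses the separation of large and small entries due to Kahn and Szemerédi [9].

## 3 Our approach

Section 4 treats SOPTICS. A random hyperplane through a point at $t$ times the core distance cuts a neighbor pair with probability $O(1/t)$, and about $\varphi(t)$ cuts are made within that distance. This places the limit near linear $\varphi$. Section 5 replaces the hyperplanes by Gaussian bumps and reaches quadratic $\varphi$.

Section 6 shows that no partition goes further. We place the data on vertices of a cube, where a Euclidean ball of radius $t$ is a Hamming ball of radius $t^2$. Quadratic $\varphi$ then leaves room for a neighbor graph that branches like a tree. Fourier analysis on the cube shows that sets of polynomial size in this graph expand.

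### 3.1 Preliminaries

The input is a set $\mathcal P$ of $N$ distinct points in $\mathbb R^d$.

| Symbol | Meaning |
|---|---|
| $k$, $m$ | The parameters $minPts$ and $minSize$, with $k<N$ |
| $D_i(A)$ | Distance from $A$ to its $i$-th nearest other point |
| $r_A$ | Core distance $D_k(A)$ |
| $\mathcal N(A,r)$ | Points of $\mathcal P$ within distance $r$ of $A$, including $A$ |
| $\nu_A(t)$ | Number of points in $\mathcal N(A,tr_A)$ |
| $\mathcal N(A)$ | Neighbors of $A$ computed by SOPTICS |
| $\tilde D_k(A)$ | Distance to the $k$-th nearest point of $\mathcal N(A)$, or $\infty$ if there is none |

Table 1: Notation

**Definition 1** Let $K\ge k$, and let $\varphi:[1,\infty)\to[0,\infty)$ be nondecreasing. The set $\mathcal P$ has *growth* $(K,\varphi)$ if $\nu_A(t)\le Ke^{\varphi(t)}$ for all $A\in\mathcal P$ and $t\ge1$.

Condition (1) of [16] is of this type, with $\varphi(t)=O(t^{1/3})$. It is normalized by the number of points within a constant multiple of the core distance. We use an explicit bound $K$ instead, and our upper bounds require $m$ to be large compared with $K$.

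**Definition 2** A *neighbor pair* is an ordered pair $(A,B)$ with $B\in\mathcal N(A,r_A)\setminus\{A\}$. The *recall* of a partition is the fraction of neighbor pairs whose two points lie in the same set.

We use two known results.

**Theorem 1 (Hoeffding)** *For independent uniform signs $\sigma_i$, reals $a_i$ and $\tau>0$, we have $\Pr(\sum\sigma_ia_i>\tau)\le\exp(-\tau^2/(2\sum a_i^2))$.*

**Theorem 2 (Lubotzky, Phillips and Sarnak [12])** *Let $p\equiv1\pmod4$ be prime. For infinitely many $n$ there is a connected simple $(p+1)$-regular graph on $n$ vertices with girth at least $\frac23\log_pn$, whose adjacency eigenvalues other than $p+1$ have absolute value at most $2\sqrt p$.*

## 4 Data Partitioning by Random Projections

We recall the procedure of [16]. While a set has more than $m$ points, `Partition` chooses a uniformly random direction and a uniformly random *pivot* in the set. Points whose projection is at most that of the pivot form one part, and the rest form the other. We let the recursion run until it ends. Sets at the same depth may share a direction; this does not matter here, since we follow one point at a time.

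The procedure is repeated independently $T$ times. In each final set, a uniformly random center is linked to all other members. The points linked to $A$ form $\mathcal N(A)$.

A split with pivot $X\notin\{A,B\}$ separates $A$ from $B$ with probability $\angle AXB/\pi$ (compare [7, Lemma 1]). The number of partitions will be governed by

$$I_\varphi(N):=\int_1^\infty\frac{\min(\varphi(t),\ln N)}{t^2}\,dt .$$

### 4.1 Upper bound

**Theorem 3** *If $(A,B)$ is a neighbor pair and $m\ge4\nu_A(2)$, then one call of `Partition` keeps $A$ and $B$ together with probability at least*

$$\exp\Big(-260\int_1^\infty\ln\Big(1+\frac{\nu_A(t)}m\Big)\frac{dt}{t^2}\Big).$$

The idea is that the sets still shrink geometrically when we condition each split on keeping the pair.

*Proof* Put $t_X=\|X-A\|/r_A$. If $t_X>1$, then $\angle AXB\le\arcsin(1/t_X)$. So any pivot $X$ separates the pair with probability at most $\min(1,1/t_X)$, and at most $1/6$ if $t_X\ge2$.

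Let $\mathcal S\ni A,B$ have $n>m$ points, and let $h(\mathcal S)$ be the probability that its split separates the pair. Then $h(\mathcal S)\le\frac14+\frac16<\frac12$. Since $\min(1,1/t_X)=\int_1^\infty\mathbf 1[t\ge t_X]\,t^{-2}dt$, we also have

$$h(\mathcal S)\le\int_1^\infty\min\big(1,\nu_A(t)/n\big)\frac{dt}{t^2}.\tag{1}$$

Let $\mathbb E^*$ refer to the process in which each split is conditioned on keeping the pair. The rank of an unconditioned pivot is uniform, so both parts have size at most $0.9n$ with probability at least $0.8-1/n\ge0.6$. After conditioning, this probability is at least $1-2\cdot0.4=0.2$. With $b=10/9$, the conditioned process therefore makes at most $5$ splits in expectation while $n\in(b^jm,b^{j+1}m]$, for each $j\ge0$.

Let $\mathcal S_1,\mathcal S_2,\dots$ be the sets it splits. By $1-h\ge e^{-2h}$ and Jensen's inequality, the desired probability is

$$\mathbb E^*\prod_i(1-h(\mathcal S_i))\ge\exp\Big(-2\,\mathbb E^*\sum_ih(\mathcal S_i)\Big).$$

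Now apply (1) and the inequality $\sum_{j\ge0}\min(1,yb^{-j})\le26\ln(1+y)$. The latter holds because the sum equals $10y$ for $y\le1$ and is at most $9.5\ln y+11$ for $y>1$. □

**Theorem 4** *Let $\mathcal P$ have growth $(K,\varphi)$ and let $m\ge4Ke^{\varphi(2)}$. There is an absolute constant $C$ such that $T\ge Cm\,e^{260I_\varphi(N)}\ln N$ partitions give $\tilde D_k(A)=D_k(A)$ for all $A$, with probability at least $1-1/N$.*

*Proof* We have $\nu_A(t)/m\le\min(e^{\varphi(t)},N)$, so the integral in Theorem 3 is at most $\ln2+I_\varphi(N)$. If $A$ and $B$ share a final set, one of them is its center with probability at least $2/m$. A union bound over at most $N^2$ neighbor pairs shows that all of them are linked. □

### 4.2 Lower bound in the plane

**Theorem 5** *Fix $k$, $m$, a power of two $R\ge2$, and a nondecreasing $\varphi$ with $\varphi(t)\ge\ln t$. There are a constant $C'$ and arbitrarily large sets $\mathcal P\subset\mathbb R^2$ of growth $(7k,\varphi)$, each with a point $A$ such that for every $T$,*

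$$\Pr\big(\tilde D_k(A)\ge R\,D_k(A)\ \text{ and }\ \tilde D_k(A)>D_{Rk}(A)\big)\ge\exp\big(-C'Te^{-I_\varphi(N)/32}\big).$$

The neighbors of $A$ lie on the vertical axis, and almost all other points lie on the horizontal axis. The pivots approach $A$ as in a random binary search tree, and each has a chance to cut off all its neighbors.

*Proof* **Construction.** The *vertical points* are $A=(0,0)$ and $(0,1+i/k)$ for $0\le i\le kR$. Their number is $V=kR+2$. Let $B=(0,1)$.

Take a large integer $Z$, and put $N=(k+1)Z+V$ and $j_0=\log_2R$. Set $n_{j_0-1}=0$ and

$$n_j=(k+1)\big\lfloor\min(e^{\varphi(2^j)},Z)\big\rfloor\qquad(j\ge j_0).$$

For each $j\ge j_0$, place a run of $n_j-n_{j-1}$ *horizontal points* with spacing $1/N$, starting at $(2^{j+1},0)$ and going right. Every nonempty run has at least $k+1$ points. Call the horizontal points $X_i=(x_i,0)$, from left to right.

**Growth.** A vertical point has core distance at most $2$. Within distance $2t$ of it lie at most $4kt+1$ vertical points and at most $(k+1)e^{\varphi(t)}$ horizontal ones. A horizontal point has core distance at most $k/N$. Within distance $tk/N$ of it lie at most $2kt+1$ points of each kind. As $t\le e^{\varphi(t)}$, the growth is $(7k,\varphi)$.

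**One partition.** Give each point an independent Poisson clock of rate one, and attach an independent random direction to every ring. When a member of the current set of $A$ rings and that set has more than $m$ points, split the set with this pivot and direction. This simulates `Partition` for $A$.

Call $X_i$ a *record* if its first ring precedes those of $X_1,\dots,X_{i-1}$ and of all vertical points. This has probability $1/(i+V)$. These events are independent, because the successive relative ranks in a random order are independent.

Before a record $X_i$ rings, all pivots lie to its right, so $X_1,\dots,X_i$ are still with $A$. If $i\ge m$, then $X_i$ becomes a pivot. Its line passes between $A$ and $B$ with probability $\arctan(1/x_i)/\pi\ge1/(4x_i)$, independently of the clocks and the other lines. Hence the probability $q$ that $B$ is in the final set of $A$ satisfies

$$q\le\prod_{i\ge m}\Big(1-\frac1{4x_i(i+V)}\Big).\tag{2}$$

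If $X_i$ lies in run $j(i)$, then $1/(4x_i)\ge2^{-j(i)-4}=\sum_{j\ge j(i)}2^{-j-5}$. Therefore

$$-\ln q\ \ge\ \sum_{j\ge j_0}2^{-j-5}\sum_{i=m}^{n_j}\frac1{i+V}\ \ge\ \sum_{j\ge j_0}2^{-j-5}\big(\ln n_j-\ln(m+V)\big).$$

Let $\psi(t)=\min(\varphi(t),\ln Z)$. Then $\ln n_j\ge\psi(2^j)$ and $2^{-j}\psi(2^j)\ge\int_{2^{j-1}}^{2^j}\psi(t)t^{-2}dt$. Since $\ln Z=\ln N-O(1)$, we get $q=O(e^{-I_\varphi(N)/32})$. The factor $i=m$ in (2) also keeps $q$ bounded away from $1$, so $1-q\ge e^{-O(q)}$.

**All partitions.** A final set is the intersection of $\mathcal P$ with a convex region. If it contains $A$ but not $B$, it contains no other vertical point. So with probability at least $(1-q)^T$, all of $\mathcal N(A)$ is horizontal and $\tilde D_k(A)\ge2R$. Finally, $D_k(A)<2$ and $D_{Rk}(A)<R+1$. □

Theorem 10 of [16] asserts that $\tilde D_k(A)\le D_{ck}(A)$ for a constant $c$, with high probability. Theorems 4 and 5 give the exact range of this guarantee.

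**Corollary 1** *Fix $k$, an integer $c\ge1$, a nondecreasing $\varphi(t)\ge\ln t$, and constants $K\ge7k$ and $m\ge4Ke^{\varphi(2)}$. Then $O(\log N)$ partitions achieve $\tilde D_k(A)\le D_{ck}(A)$ for all $A$, with probability at least $1-1/N$ on every set of growth $(K,\varphi)$, if and only if $\int_1^\infty\varphi(t)t^{-2}dt<\infty$.*

*Proof* The quantity $I_\varphi(N)$ increases to this integral. If the integral is finite, use Theorem 4. Otherwise use Theorem 5 with $R\ge c$, which forces $T=\Omega(e^{I_\varphi(N)/32}\ln N)$. □

For $\varphi(t)=t^\alpha$, the number of partitions needed is thus $O(\log N)$ if $\alpha<1$. It is $(\log N)^{1+\Theta(1)}$ if $\alpha=1$, and $\exp(\Theta((\log N)^{1-1/\alpha}))$ if $\alpha>1$.

## 5 General Data Partitioning

We now allow arbitrary partitions. The next theorem is the benchmark for our lower bound.

**Theorem 6** *Let $\mathcal P$ have growth $(K,\eta t^2)$ with $\eta>0$. For every $m$ there is a random partition into sets of at most $m$ points that keeps each neighbor pair together with probability at least*

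$$\exp(-16\sqrt\eta-22\eta)-2K/m.$$

*In particular, some partition has at least this recall.*

Core distances vary between points, so we partition at all scales and stop refining a set once it is small.

*Proof* Fix a scale $s$. Let $U_X\subset\mathbb R^{d+1}$ be the region under the density of the Gaussian with mean $X$ and covariance $s^2I$. Draw independent uniform samples from $\bigcup_XU_X$, and label each $X$ by the first sample in $U_X$. Equal labels define a partition $\Pi_s$.

Let $Q$ be the standard normal tail. Two points at distance $us$ get the same label with probability

$$\kappa(u)=\frac{\operatorname{vol}(U_X\cap U_Y)}{\operatorname{vol}(U_X\cup U_Y)}=\frac{Q(u/2)}{1-Q(u/2)}.$$

The bound $Q(v)\le\frac12e^{-v^2/2}$ gives $\kappa(u)\le e^{-u^2/8}$. The Mills ratio bound $-Q'(v)/Q(v)\le v+1$ shows that $\ln\frac{1-Q(v)}{Q(v)}$ has derivative at most $2v+2$ for $v\ge0$. Hence $\kappa(u)\ge e^{-u-u^2/4}$.

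Let $s_A$ be the power of two with $u_A:=r_A/s_A\in[4\sqrt\eta,8\sqrt\eta)$. Start from the single set $\mathcal P$, and go through the powers of two $s$ from $\max_As_A$ down to $\min_As_A$. At each scale draw an independent $\Pi_s$, and use it to split every current set with more than $m$ points. At the end, break any remaining large sets into single points.

A neighbor pair $(A,B)$ stays together if two events occur:

1. No $\Pi_s$ with $s\ge s_A$ separates the pair.
2. The class of $A$ in $\Pi_{s_A}$ has at most $m$ points.

The first has probability at least $\exp(-2u_A-u_A^2/3)\ge\exp(-16\sqrt\eta-22\eta)$. For the second, note that $\nu_A(t)\le k\le K$ for $t<1$. The expected size of the class is thus at most

$$\sum_Xe^{-2\eta\|X-A\|^2/r_A^2}=\int_0^\infty\nu_A(t)\,4\eta t\,e^{-2\eta t^2}dt\le2K.$$

Markov's inequality completes the proof. □

## 6 Point Sets without Good Partitions

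### 6.1 Construction

Let $G=(V,E)$ be a graph from Theorem 2, with $n$ vertices, degree $k=p+1\ge6$ and girth $g$. Identify a set of edges with a vector $x\in\{0,1\}^E$. Let $\partial x\in\{0,1\}^V$ mark the vertices of odd degree in $x$, and write $\oplus$ for addition modulo two. Fix a vertex $o$, identify each vertex with its indicator vector, and put

$$\mathcal P:=\{x\in\{0,1\}^E:\ \partial x=o\oplus v\text{ for some }v\in V\}\subset\mathbb R^E.$$

The vertex $v=v(x)$ is determined by $x$. One may think of $x$ as recording which edges a walk from $o$ to $v(x)$ has used an odd number of times.

Each $v$ contributes one coset of the cycle space, so $N=n\,2^{|E|-n+1}$. Since $n\le|E|/3$, the dimension $d=|E|$ satisfies

$$\log_2N\le d\le\tfrac32\log_2N.\tag{3}$$

**Theorem 7** *Every $x\in\mathcal P$ has exactly $k$ points at distance $1$, namely $x\oplus e$ for the edges $e$ at $v(x)$. Thus $r_x=1$. Moreover, $|\mathcal N(x,t)|\le k^{3t^2}$ for all $t\ge0$.*

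The girth is what makes the growth independent of $N$. Starting a new cycle offers $n$ choices, but it costs at least $g$ edges.

*Proof* For $x,y\in\mathcal P$, the set $z=x\oplus y$ has $\|x-y\|^2$ edges, and $\partial z=v(x)\oplus v(y)$. If $z$ is a single edge, that edge is incident to $v(x)$. Conversely, every edge $e$ at $v(x)$ gives a point $x\oplus e\in\mathcal P$.

In general, $z$ is an edge-disjoint union of cycles and one possibly empty path starting at $v(x)$. If $z$ has $\ell$ edges, there are at most $\ell/g$ cycles. Traverse the path and then the cycles. For each edge, record which of $k$ edges is taken and whether it begins a cycle. For each cycle, also record its first vertex. These records determine $z$.

Since $n^{1/g}\le k^{3/2}$, there are at most $(2k)^\ell n^{\ell/g}\le(2k^{5/2})^\ell$ possibilities. Summing over $\ell\le t^2$ gives at most $(2k^{5/2}+1)^{t^2}\le k^{3t^2}$. □

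### 6.2 Theoretical Analysis

We first reduce the number of neighbor pairs in a set to an eigenvalue problem on the much smaller graph $G$ (Theorem 8). We then bound the eigenvalues (Theorem 9) and derive the main result (Theorem 10). Theorem 11 extends it to every growth rate $\eta$.

Let $\sigma\in\{\pm1\}^E$ be uniformly random. Let $W_\sigma$ be the adjacency matrix of $G$ with both entries for each edge $e$ replaced by $\sigma_e$. For $\theta\ge0$, define

$$q(\theta):=\Pr\big(\lambda_{\max}(W_\sigma)>\theta k\big).$$

**Theorem 8** *Every $\mathcal S\subseteq\mathcal P$ contains at most $k|\mathcal S|\,\big(\theta+q(\theta)|\mathcal S|\big)$ neighbor pairs.*

Roughly, a set that retains many neighbors has most of its Fourier weight on signings with a large eigenvalue. If such signings are rare, the set must be large.

*Proof* Put $\chi_\sigma(x)=\prod_{e\in x}\sigma_e$, and define $f_\sigma\in\mathbb R^V$ by

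$$f_\sigma(v)=\sum_{x\in\mathcal S,\ v(x)=v}\chi_\sigma(x).$$

The mean of $\chi_\sigma(z)$ is $1$ if $z$ is empty and $0$ otherwise. Hence $\mathbb E\|f_\sigma\|^2=|\mathcal S|$.

Next, $\mathbb E[f_\sigma^\top W_\sigma f_\sigma]$ is the sum of $\mathbb E\chi_\sigma(x\oplus y\oplus e)$ over all $x,y\in\mathcal S$ for which $e=v(x)v(y)$ is an edge. By Theorem 7, it equals the number of neighbor pairs in $\mathcal S$.

For every $\sigma$ we have $\|f_\sigma\|^2\le|\mathcal S|^2$ and $\lambda_{\max}(W_\sigma)\le k$. Therefore

$$f_\sigma^\top W_\sigma f_\sigma\le\theta k\|f_\sigma\|^2+k|\mathcal S|^2\,\mathbf 1[\lambda_{\max}(W_\sigma)>\theta k].$$

Taking expectations proves the claim. □

**Theorem 9** *Let $H$ be the binary entropy function, in bits.*

*i) If $k^{-1/6}\le\varepsilon\le1$, then $q(29\varepsilon)\le N^{-2\varepsilon^2}$.*

*ii) If $0<\varepsilon\le1/34$, then $q(1-\varepsilon)\le2n\,N^{-1+\frac32H(17\varepsilon)}$.*

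The proof is given in the appendix. We can now state the main theorem.

**Theorem 10** *There is an absolute constant $c>0$ with the following property. Let $k-1$ be a prime congruent to $1$ modulo $4$, and let $\gamma,\delta\in(0,1)$. The sets $\mathcal P$ above have dimension at most $\frac32\log_2N$ and growth $(k,\,3t^2\ln k)$. For all sufficiently large ones:*

*i) Every partition into sets of at most $N^\gamma$ points has recall at most $30\max(\sqrt\gamma,k^{-1/6})$.*

*ii) Every partition into sets of at most $N^{1-\delta}$ points has recall at most $1-c\,\delta/\ln(2/\delta)$.*

*Proof* The dimension and growth follow from (3) and Theorem 7. There are $kN$ neighbor pairs. By Theorem 8, a partition into sets of at most $m$ points has recall at most $\theta+q(\theta)m$, for every $\theta\ge0$.

For i), take $\varepsilon=\max(\sqrt\gamma,k^{-1/6})$ and $\theta=29\varepsilon$. The recall is at most $29\varepsilon+N^{-\varepsilon^2}$, which is at most $30\varepsilon$ for large $N$.

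For ii), choose $\varepsilon\le1/34$ with $H(17\varepsilon)=\delta/2$, so that $\varepsilon=\Omega(\delta/\ln(2/\delta))$. Take $\theta=1-\varepsilon$. The recall is at most $1-\varepsilon+2nN^{-\delta/4}$. Since $n=O(\log N)$, this is at most $1-\varepsilon/2$ for large $N$. □

In graph terms, the cube has induced subgraphs of constant degree in which all sets of at most $N^{1-\delta}$ vertices expand. The next theorem shows that both terms in the exponent of Theorem 6 are needed.

**Theorem 11** *There is an absolute constant $c'>0$ such that the following holds for every $\eta>0$. The point sets in both parts are arbitrarily large, have dimension $O(\log N)$, and have growth $(K,\eta t^2)$, where $K$ depends only on $\eta$.*

*i) For $k=2$ and each $\delta\in(0,1)$, there are point sets in which every partition into sets of at most $N^{1-\delta}$ points has recall at most $1-c'\min(1,\sqrt\eta)\,\delta/\ln(2/\delta)$.*

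*ii) For some $k$ and $\gamma>0$ depending on $\eta$, there are point sets in which every partition into sets of at most $N^\gamma$ points has recall at most $\exp(-c'(\sqrt\eta+\eta))$.*

For small $\eta$ we subdivide the edges. For large $\eta$ we raise the degree.

*Proof* i) We may assume $\eta\le1$. Take the set of Theorem 10 with degree $6$, and let $N_0$ be its size. Put $L=\lceil\sqrt{11/\eta}\,\rceil$, and insert $L-1$ equally spaced points on each unit segment between neighbors. The new size is $N\le3LN_0$.

All points lie in $\frac1L\mathbb Z^E$ and have at most one fractional coordinate. So the closest pairs are exactly the consecutive points on a segment. With $k=2$, every core distance is $1/L$, and these pairs are the neighbor pairs.

Assign each point to a nearest endpoint of its segment. An original point receives at most $4L$ points, all within distance $1/2$. Theorem 7 gives

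$$\nu_A(t)\le4L\cdot6^{3(t/L+1)^2}\le4L\cdot6^6\cdot6^{6t^2/L^2}\le4L\cdot6^6\,e^{\eta t^2}.$$

For large $N_0$, a partition into sets of at most $N^{1-\delta}$ points splits the original points into sets of at most $N_0^{1-\delta/2}$. By Theorem 10 ii), it separates the endpoints of an $\Omega(\delta/\ln(2/\delta))$ fraction of the segments. On each such segment it separates at least one of the $L$ consecutive pairs. As $L\le5/\sqrt\eta$, the claim follows.

ii) Let $\eta_0\ge1$ be a large absolute constant. If $\eta\ge\eta_0$, the prime number theorem for arithmetic progressions provides a prime $p\equiv1\pmod4$ with $e^{\eta/4}\le p+1\le e^{\eta/3}$. Apply Theorem 10 i) with $k=p+1$ and $\gamma=k^{-1/3}$. The growth is $(k,\eta t^2)$, and the recall is at most $30e^{-\eta/24}\le e^{-\eta/25}$.

If $\eta<\eta_0$, use i) with $\delta=1/2$, together with $\min(1,\sqrt\eta)\ge(\sqrt\eta+\eta)/(2\eta_0)$. □

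**Corollary 2** *If $\varphi(t)=o(t^2)$, then for all $K$ and $\varepsilon>0$ there is an $m$, independent of $N$ and $d$, such that every set of growth $(K,\varphi)$ has a partition with recall at least $1-\varepsilon$ into sets of at most $m$ points.*

*If $\varphi(t)=\Omega(t^2)$, then for $k=2$, some $K$ and every $\delta\in(0,1)$, there is an $\varepsilon>0$ for which this fails on arbitrarily large sets, even with $m=N^{1-\delta}$.*

*Proof* In the first case, growth $(K,\varphi)$ implies growth $(K',\eta t^2)$ for every $\eta>0$ and a suitable $K'$. Apply Theorem 6 with small $\eta$ and then large $m$. In the second case, $\varphi(t)\ge\eta t^2-O(1)$ for some $\eta>0$, and Theorem 11 i) applies. □

Repetition helps only to a limited extent. A family of $T$ partitions retains at most $T$ times the recall of its best member. For large $\eta$, Theorem 11 ii) therefore requires $e^{\Omega(\eta)}$ partitions into sets of size $N^{o(1)}$ to retain half of the neighbor pairs. By Theorem 6, $e^{O(\eta)}$ independent partitions into sets of size $Ke^{O(\eta)}$ suffice. For fixed $\eta$ this number is constant, so our lower bound does not exclude fast algorithms that combine several partitions.

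## 7 Conclusion

The growth assumption behind SOPTICS has two separate limits. For its random projections, the exponent $1/3$ can be raised to any value below $1$. An integral test marks the exact boundary for $O(\log N)$ partitions, already in the plane. For arbitrary partitions the boundary is the exponent $2$, where the set size needed for nearly full recall jumps from a constant to almost the whole dataset. These results concern neighborhoods and core distances; we have not analyzed the distances between clusters in the reachability plot.

## 8 Appendix

Let $W$ be the unsigned adjacency matrix of $G$, and let $\lambda=2\sqrt p\le2\sqrt k$. Splitting off the constant eigenvector shows that, for nonnegative $a,b\in\mathbb R^V$,

$$a^\top Wb\le\frac kn\|a\|_1\|b\|_1+\lambda\|a\|_2\|b\|_2.\tag{4}$$

**Proof of Theorem 9 i):** Large entries of a test vector contribute little under any signing, so only the remaining entries need a probabilistic bound.

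Put $\mu=(\varepsilon^3n)^{-1/2}$. For a unit vector $w$, obtain $y$ by replacing all entries of absolute value above $\mu$ by zero. The difference $w^\top W_\sigma w-y^\top W_\sigma y$ is a sum over ordered adjacent pairs $(u,v)$ with $\max(|w_u|,|w_v|)>\mu$. There are two kinds of such pairs.

- Both vertices lie in $U=\{u:|w_u|\ge\varepsilon\mu\}$. We have $|U|\le\varepsilon n$. By (4) and Cauchy–Schwarz, these pairs contribute at most $k|U|/n+\lambda\le3\varepsilon k$.
- One vertex lies outside $U$. Then $|w_uw_v|\le\varepsilon\max(w_u^2,w_v^2)$, so these pairs contribute at most $2\varepsilon k$.

Let $Y=\{y:\|y\|_2\le1,\ \|y\|_\infty\le\mu\}$ and $\beta=\max_{y,z\in Y}y^\top W_\sigma z$. We have shown that

$$\lambda_{\max}(W_\sigma)\le5\varepsilon k+\beta.$$

The body $Y$ is convex and symmetric. By the usual volume argument, it has a subset $Y_0$ of at most $9^n$ points with $Y\subseteq Y_0+\frac14Y$. Approximating both arguments gives $\beta\le\max_{y,z\in Y_0}y^\top W_\sigma z+\beta/2$. So $\beta$ is at most twice the maximum over $Y_0$.

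For fixed $y,z\in Y$, we have $y^\top W_\sigma z=\sum_{uv\in E}\sigma_{uv}(y_uz_v+y_vz_u)$. Apply (4) to the vectors $(y_u^2)$ and $(z_v^2)$, which have $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $\mu$. This gives

$$\sum_{uv\in E}(y_uz_v+y_vz_u)^2\le2\Big(\frac kn+\lambda\mu^2\Big)\le\frac{6k}n,$$

where the last step uses $\varepsilon^3\ge k^{-1/2}$. By Theorem 1, $y^\top W_\sigma z>12\varepsilon k$ has probability at most $e^{-12\varepsilon^2kn}$.

Finally, $\varepsilon^2k\ge1$ and $N\le2^{kn/2}$. A union bound over $Y_0\times Y_0$ yields

$$q(29\varepsilon)\le81^ne^{-12\varepsilon^2kn}\le e^{-7\varepsilon^2kn}\le N^{-2\varepsilon^2}.\qquad\square$$

**Proof of Theorem 9 ii):** We show that a signing with an eigenvalue near $k$ is close to one induced by signs on the vertices, and then count such signings.

Suppose that $w^\top W_\sigma w>(1-\varepsilon)k$ for a unit vector $w$. Let $a=(|w_u|)_u$, and let $\alpha=\|a\|_1/\sqrt n\in[0,1]$ be its component along the constant eigenvector. Then

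$$(1-\varepsilon)k\le a^\top Wa\le k\alpha^2+\lambda(1-\alpha^2).$$

Since $p\ge5$, we have $\lambda\le\frac34k$, and hence $1-\alpha^2\le4\varepsilon$. Choose signs $s_u$ with $w_u=s_ua_u$, and put $w'=s/\sqrt n$. Then $\|w-w'\|^2=2(1-\alpha)\le8\varepsilon$.

Consider the positive semidefinite form

$$F(z)=\sum_{uv\in E}(z_u-\sigma_{uv}z_v)^2=k\|z\|^2-z^\top W_\sigma z\le2k\|z\|^2.$$

We obtain $F(w')\le2F(w)+2F(w'-w)\le34\varepsilon k$. Each edge with $\sigma_{uv}\ne s_us_v$ contributes $4/n$ to $F(w')$, so there are at most $17\varepsilon|E|$ such edges.

The signing $\sigma$ is determined by $s$ and this set of edges. As $17\varepsilon\le1/2$, there are at most $2^n2^{H(17\varepsilon)|E|}$ such signings, out of $2^{|E|}$. Using $2^{n-|E|}=2n/N$ and (3), we conclude that

$$q(1-\varepsilon)\le\frac{2n}N\,2^{H(17\varepsilon)|E|}\le2n\,N^{-1+\frac32H(17\varepsilon)}.\qquad\square$$
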